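# Periodic convergence of best-feasible-action iteration in constrained reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Many constrained reinforcement learning methods keep a reward critic and a risk critic, and select the best action whose risk is below a threshold. This iteration need not have a fixed point. We determine its typical long-run behavior for finite models and synchronous sweeps. For every model in which all policies terminate, and every selection tolerance outside a closed set of Hausdorff dimension zero, the iteration converges from any initial critics to one of finitely many cycles. With zero tolerance, the same holds for almost every model. Executed in reverse order, each cycle is a deterministic policy whose true values equal the limiting critics. In these cases, almost surely only finitely many selections are wrong, under any budget allocation that gives each state-action pair $\omega(\log k)$ replications in sweep $k$. The results rest on a general theorem: finitely many contractions of a complete metric space, switched by thresholding finitely many Lipschitz functions, are asymptotically periodic for almost all thresholds. The theorem needs no affinity, injectivity, smoothness or finite dimension.

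**Keywords** constrained reinforcement learning, safety critic, computing budget allocation, piecewise contraction, asymptotic periodicity

## 1 Introduction

The constrained Markov decision process (CMDP) [1] is a standard model for controlling cyber-physical systems under safety requirements. A common requirement bounds the probability that an episode ends in a violation [2], and this probability can often be evaluated only by simulation. A widely used response is to learn it with a second critic and to discard the actions that this critic finds too risky [3–5].

Liu and Jia [6] treat each step of such a method as a problem of selecting the best feasible action, and distribute its replications by optimal computing budget allocation (OCBA) [7]. Their approach raises two questions about the run as a whole. First, where do the critics go? The convergence theorem in [6] treats an update with an unconstrained maximum, and the constrained case is asserted to be similar. Second, do the selection problems stay solvable? The budget for a correct selection grows as the inverse square of the gaps, and the iteration generates these gaps itself. They could shrink to zero.

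Earlier work on these questions is of two kinds. In reinforcement learning, Lee et al. [8] gave an example in which the constrained Bellman operator has no fixed point and the policy oscillates. Rao et al. [9] identify the discontinuity of the greedy policy as the obstacle to a contraction argument for a related pair of critics. Both papers design other algorithms and do not describe the long-run behavior of the original iteration in general.

The second kind concerns piecewise contractions. Asymptotic periodicity for almost all parameters is known on the interval [10] and for piecewise similarities of the plane [11]. Exceptional sets of dimension zero are known for affine families on the interval [12, 13]. Chazelle [14] proved almost sure periodicity for perturbed piecewise linear influence systems, and Jain and Liverani [15] proved topological genericity for smooth maps. Closest to this paper, Gaivão and Pires [16] gave sufficient conditions for locally bi-Lipschitz families and verified them for affine maps on generic polyhedral partitions. The main difficulty in higher dimensions is to bound the number of switching sequences, which can grow exponentially even for affine contractions [17]. To our knowledge, the existing almost-everywhere results obtain this bound from the structure of the maps or assume it.

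In this work, we show that the bound follows from contraction alone, for almost all thresholds. The contributions are the following.

- We prove almost-everywhere asymptotic periodicity for contractions of any complete metric space switched by Lipschitz threshold tests, with explicit bounds (Theorems 1 and 2).
- For finite terminating CMDPs and synchronous sweeps, we prove that the best-feasible-action iteration converges to a cycle with nonzero gaps. This holds for every such model at all tolerances outside a set of dimension zero (Theorem 3), and for almost every model under the unmodified rule of [6] (Theorem 4).
- We carry the result over to simulated backups under any allocation with a superlogarithmic minimum number of replications (Theorem 5).
- We show by examples that cycles can be very long, that the exceptional set can be uncountable, and that the doubly exponential form of the general bound is necessary.

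Section 2 gives the model and the iteration. Section 3 contains the theorems and their proofs, Section 4 the examples, and Section 5 the conclusion.

## 2 Preliminaries

We first fix the CMDP, and then describe the iteration and the form of convergence to be proved.

### 2.1 Constrained reinforcement learning

There are $S$ states and $A\ge2$ actions, numbered $1,\dots,A$. Action $a$ at state $s$ earns $r(s,a)\in[0,1]$. The episode then ends in a violation with probability $h(s,a)$, continues at $s'$ with probability $P(s'|s,a)$, and otherwise ends safely. Rewards are discounted by $\gamma\in(0,1)$, and we write $V=1/(1-\gamma)$. Risk is undiscounted and has threshold $\eta\in[0,1]$.

A *decision rule* $u$ assigns an action to each state. A *policy* is a sequence $\pi=(\pi_1,\pi_2,\dots)$ of decision rules. Write $\pi_{>i}=(\pi_{i+1},\pi_{i+2},\dots)$ and $u\pi=(u,\pi_1,\pi_2,\dots)$. Let $(P_uf)(s,a)=\sum_{s'}P(s'|s,a)f(s',u(s'))$. The return and the violation probability of taking one action and then following $\pi$ are

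$$
Q^\pi=\sum_{n\ge0}\gamma^nP_{\pi_1}\cdots P_{\pi_n}r,\qquad Q_H^\pi=\sum_{n\ge0}P_{\pi_1}\cdots P_{\pi_n}h. \tag{1}
$$

The pair $x^\pi=(Q^\pi,Q_H^\pi)$ lies in the box $\mathcal B=\{0\le Q\le V,\ 0\le Q_H\le1\}$. It satisfies

$$
x^{u\pi}=\mathcal T_ux^\pi,\qquad \mathcal T_u(Q,Q_H)=(r+\gamma P_uQ,\ h+P_uQ_H). \tag{2}
$$

We use the maximum norm and its operator norm.

**Assumption 1.** There are $C_0\ge1$ and $\lambda\in(0,1)$ such that $\|P_{u_1}\cdots P_{u_n}\|\le C_0\lambda^n$ for all $n$ and all $u_1,\dots,u_n$.

This holds whenever every stationary policy ends the episode with probability one. Indeed, the $P_u$ are then contractions in a common weighted maximum norm [18, Section 2.2].

### 2.2 Best-feasible-action iteration with budget allocation

Fix a tolerance $\tau\in[0,1]$. Given critics $x=(Q,Q_H)$, call $a$ *feasible* at $s$ if $Q_H(s,a)\le\eta-\tau$. The selection rule is

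$$
u(s)\in\begin{cases}\arg\max_{a\text{ feasible}}\,[Q(s,a)-\tau a],&\text{if some action is feasible},\\ \arg\min_a\,[Q_H(s,a)+\tau a],&\text{otherwise},\end{cases} \tag{3}
$$

with ties broken arbitrarily. For $\tau=0$ this is the rule of [6, 8]. A positive $\tau$ tightens the threshold by $\tau$ and biases each comparison by less than $A\tau$.

A *run* is a sequence in $\mathcal B$ with

$$
x^{k+1}=\mathcal T_{u_k}x^k+\xi^k, \tag{4}
$$

where $u_k$ is selected from $x^k$ by (3) and $\xi^k$ is the backup error. The run is *exact* if all $\xi^k=0$. Algorithm 1 produces runs by simulation. It is the synchronous form of the tabular method in [6], which updates states along a trajectory.

**Algorithm 1** Sampled best-feasible-action iteration.

1. Choose $x^0\in\mathcal B$. Repeat steps 2–5 for $k=0,1,\dots$
2. Select $u_k$ from $x^k=(Q^k,Q_H^k)$ by (3).
3. Simulate at least $N_k\ge1$ fresh transitions from each pair $(s,a)$. Allocate any further replications by an arbitrary adaptive rule, such as OCBA.
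4. Score a transition to $s'$ as $\big(r(s,a)+\gamma Q^k(s',u_k(s')),\ Q_H^k(s',u_k(s'))\big)$, a violation as $(r(s,a),1)$, and a safe ending as $(r(s,a),0)$.
5. Let $x^{k+1}(s,a)$ be the average score.

The selection depends on $SA^2$ numbers $G_j(x)$, which we call *tests*. They are

$$
\eta-\tau-Q_H(s,a),\qquad Q(s,a)-Q(s,a')+\tau(a'-a),\qquad Q_H(s,a')-Q_H(s,a)+\tau(a'-a), \tag{5}
$$

with $a<a'$ in the last two. Their absolute values are the gaps on which an OCBA allocation is based.

**Definition 1.** A policy $\pi$ is *self-consistent* if, for every $i\ge1$, rule (3) can select $\pi_i$ from $x^{\pi_{>i}}$. The set of these policies is $\Pi^*$.

Such a policy obeys (3) at every time and state with respect to its own true future values. In particular, wherever a feasible action exists, its violation probability is at most $\eta-\tau$. Self-consistency is a statewise property and does not imply optimality for the CMDP with a given initial distribution.

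**Definition 2.** The iteration is *periodically convergent* if the following hold.

- (P1) The set $\Pi^*$ is finite and nonempty, and its members are periodic.
- (P2) There is $\Delta>0$ such that $|G_j(x^\pi)|>\Delta$ for all $j$ and all $\pi\in\Pi^*$.
- (P3) For every run with $\xi^k\to0$, there are $\pi^k\in\Pi^*$ such that $\|x^k-x^{\pi^k}\|\to0$ and, for all large $k$,

$$
\pi^{k+1}=u_k\pi^k. \tag{6}
$$

Under (P1), the shift $\pi\mapsto\pi_{>1}$ permutes $\Pi^*$. Hence (6) says that the rules $u_k$ eventually repeat with period at most $|\Pi^*|$, and that the cycle read backward is self-consistent. Executing greedy rules in reverse order is familiar from backward induction and from the periodic policies of Scherrer and Lesner [19].

## 3 Methodology

### 3.1 Counting switching sequences

We begin with an abstract system. Let $\mathcal U$ be an alphabet of $m\ge2$ letters, and let $\Omega=\mathcal U^{\mathbb N}$ with the product topology. A sequence $\omega\in\Omega$ records past decisions, the most recent first. Let $\Theta\subset[0,1]$ be a compact interval of parameters. We are given tests $g_1,\dots,g_J:\Omega\times\Theta\to\mathbb R$ and a selector $\Phi:\{-1,1\}^J\to\mathcal U$.

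We assume that there are $C\ge1$ and $\lambda\in(0,1)$ such that

$$
|g_j(\omega,\theta)-g_j(\omega',\theta')|\le C(\lambda^n+|\theta-\theta'|) \tag{H1}
$$

whenever $\omega$ and $\omega'$ share their first $n\ge0$ letters.

A letter $u$ is *$\varepsilon$-allowed* at $(\omega,\theta)$ if $u=\Phi(\sigma)$ for some $\sigma$ with $\sigma_jg_j(\omega,\theta)\ge-\varepsilon$ for all $j$. An *$\varepsilon$-path* is a finite or infinite sequence $\omega^{k+1}=u_k\omega^k$ in which each $u_k$ is $\varepsilon$-allowed at $(\omega^k,\theta)$. Define

$$
\begin{aligned}
X_\theta&=\{\omega:\ \omega_i\text{ is }0\text{-allowed at }(\omega_{>i},\theta)\text{ for all }i\ge1\},\\
E&=\{\theta:\ g_j(\omega,\theta)=0\text{ for some }j\text{ and some }\omega\in X_\theta\}.
\end{aligned} \tag{7}
$$

The *exceptional set* $E$ is closed, because it is the projection of a closed subset of the compact space $\Omega\times\Theta$.

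We approximate $X_\theta$ by finite words. At level $n$, partition $[0,1]$ into $2^{\lceil n\log_2(1/\lambda)\rceil}$ equal intervals, called *cells*. These partitions are nested. Level $n$ has at most $2\lambda^{-n}$ cells, each of length at most $\lambda^n$. Let $I_n(\theta)$ be the intersection of $\Theta$ with the level-$n$ cell containing $\theta$.

Let $w$ be a word of length $n$. We say that $u$ *extends* $w$ at $\theta$ if $u$ is $\lambda^n$-allowed at some $(\omega,\theta')$ with $\omega$ beginning with $w$ and $\theta'\in I_n(\theta)$. Let $W_0(\theta)$ contain only the empty word, and put

$$
W_{n+1}(\theta)=\{uw:\ w\in W_n(\theta),\ u\text{ extends }w\text{ at }\theta\}.
$$

Complete each word $w$ to a sequence $\bar w$ by repeating a fixed letter. Call a word $w$ of length $n$ *ambiguous* at $\theta$ if

$$
\min_j|g_j(\bar w,\theta)|\le3C\lambda^n.
$$

Let $p_n(\theta)=|W_n(\theta)|$, and let $b_n(\theta)$ be the number of ambiguous words in $W_n(\theta)$. Both are Borel functions.

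**Lemma 1.** Under (H1), the following hold.

(a) The sets $W_0(\theta),\dots,W_n(\theta)$ depend only on $I_n(\theta)$.

(b) Any $l$ consecutive letters of a word in $W_n(\theta)$ form a word in $W_l(\theta)$.

(c) Suppose $w$ has length $n$ and is not ambiguous. Then exactly one letter extends $w$. For every $\omega$ beginning with $w$, this letter is $\Phi(\operatorname{sign}g(\omega,\theta))$, and all $|g_j(\omega,\theta)|>\lambda^n$.

(d) $p_n(\theta)\le1+(m-1)\sum_{l<n}b_l(\theta)$.

*Proof.* Part (a) holds because the cells are nested.

A word $w$ lies in $W_n(\theta)$ exactly when each $w_i$ extends $(w_{i+1},\dots,w_n)$. A letter that extends a word also extends each of its initial segments, since shortening the word relaxes every requirement. This gives (b).

For (c), let $\omega$ begin with $w$ and let $\theta'\in I_n(\theta)$. By (H1), $g_j(\omega,\theta')$ is within $2C\lambda^n$ of $g_j(\bar w,\theta)$. It therefore has the same sign and absolute value greater than $\lambda^n$, so only one sign vector is possible.

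By (c), $p_{n+1}\le p_n+(m-1)b_n$, which gives (d). ∎

**Lemma 2.** Assume (H1). Then $\theta\notin E$ if and only if $b_n(\theta)=0$ for some $n\ge1$. For any such $n$, put $\Delta=\lambda^n$. Then the following hold.

(a) The set $X_\theta$ is nonempty and has at most $p_n(\theta)$ elements. Each $\omega\in X_\theta$ is periodic and has $|g_j(\omega,\theta)|>\Delta$ for all $j$.

(b) For every $\Delta$-path starting at time $k_0$, there are $\pi^k\in X_\theta$ with $\pi^{k+1}=u_k\pi^k$ at all its steps $k\ge k_0+n+p_n(\theta)$.

*Proof.* Suppose $b_n(\theta)=0$ and write $W=W_n(\theta)$. For $w\in W$, form $F(w)$ by prepending the unique letter that extends $w$ and deleting the last letter. By Lemma 1(b), $F$ maps $W$ into $W$. The set $W^\circ$ of periodic points of $F$ is nonempty, and $F$ permutes it.

For $w\in W^\circ$, let $\pi(w)$ be the sequence whose $i$th letter is the first letter of $F^{1-i}(w)$, the inverse being taken in $W^\circ$. This sequence is periodic and begins with $w$. Moreover, $\pi(F(w))=u\pi(w)$, where $u$ extends $w$. By Lemma 1(c), $\pi(w)\in X_\theta$ and its tests exceed $\Delta$ in absolute value.

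Consider a $\Delta$-path, and let $w^k$ consist of the first $n$ letters of $\omega^k$. The letter $u_k$ extends every initial segment of $\omega^k$ of length at most $n$. Hence $w^k\in W$ and $w^{k+1}=F(w^k)$ for $k\ge k_0+n$. After at most $p_n(\theta)$ further steps, $w^k\in W^\circ$. Taking $\pi^k=\pi(w^k)$ proves (b).

If $\omega\in X_\theta$, its tails $\omega_{>i}$, taken with $i$ decreasing, form arbitrarily long $0$-paths. Thus all its blocks of length $n$ lie in $W^\circ$, and successive blocks are related by $F$. So $\omega=\pi(w)$ for its first block $w$. This proves (a) and shows that $\theta\notin E$.

Conversely, suppose that every $W_n(\theta)$, $n\ge1$, contains an ambiguous word $w^{(n)}$. Along a subsequence, the completions converge to some $\omega$, and $\min_j|g_j(\omega,\theta)|=0$ by continuity. For fixed $i$, the letter $w^{(n)}_i$ is $\lambda^{n-i}$-allowed at points that converge to $(\omega_{>i},\theta)$. There are finitely many sign vectors, so $\omega_i$ is $0$-allowed at the limit. Hence $\omega\in X_\theta$ and $\theta\in E$. ∎

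A given word is ambiguous only for an exponentially small set of parameters. If there were subexponentially many words, a union bound would finish the argument. This is the usual route [11, 14, 16], but here we know only that $p_n\le m^n$.

The union bound still gives something: for most parameters, ambiguous words have a smaller growth rate than our bound for all words. By Lemma 1(d), ambiguous words are the only source of growth, so the bound for all words improves. We repeat this until the rate reaches zero. The scheme is similar in spirit to Tao's entropy decrement argument [20].

**Theorem 1.** Assume (H1). Let $\nu$ be a Borel probability measure on $\Theta$ such that, for some $B\ge1$ and $\alpha\in(0,1]$,

$$
\nu\{\theta:\ |g_j(\omega,\theta)|\le\varepsilon\}\le B\varepsilon^\alpha\quad\text{for all }j,\ \omega,\ \varepsilon>0. \tag{H2}
$$

For $\delta\in(0,1)$, put $\kappa=\alpha\ln(1/\lambda)$, $c=1+4/\alpha$, and

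$$
T=\Big\lceil\frac{2\ln m}{\kappa}\Big\rceil,\qquad M=\frac{6mJBC(T+1)}{\lambda(1-e^{-\kappa/4})\delta},\qquad K=M^{c^{T+1}},\qquad n^*=\Big\lceil\frac{2\ln K}{\kappa}\Big\rceil. \tag{8}
$$

With $\nu$-probability at least $1-\delta$, we have $b_{n^*}(\theta)=0$ and $p_{n^*}(\theta)\le K$. In particular, $\nu(E)=0$.

*Proof.* By (H2), each word $w$ of length $n$ satisfies

$$
\nu\{\theta:\ w\text{ is ambiguous at }\theta\}\le3JBC\,e^{-\kappa n}. \tag{9}
$$

Put $\chi_t=(T-t)\kappa/2$, $K_0=1$ and $K_{t+1}=MK_t^c$. Then $K_t\le K$ for $t\le T+1$. For $0\le t\le T$, define

$$
\Theta_t=\{\theta:\ p_n(\theta)\le K_te^{\chi_tn}\text{ for all }n\},\qquad Z_t(\theta)=\sum_{n\ge0}b_n(\theta)e^{-\chi_{t+1}n}.
$$

Since $\chi_0\ge\ln m$, we have $\Theta_0=\Theta$.

First, we count the words of all parameters in $\Theta_t$ together. Let $L=\max\{1,\lceil4\ln K_t/\kappa\rceil\}$, so that

$$
K_t\le e^{\kappa L/4},\qquad \lambda^{-L}\le\lambda^{-1}K_t^{4/\alpha}.
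$$

Fix a level-$L$ cell that meets $\Theta_t$. For $l\le L$, all parameters in this cell share one set $W_l$ by Lemma 1(a), and $|W_l|\le K_te^{\chi_tl}$. Write $n=qL+l$ with $0\le l<L$. By Lemma 1(b), for every $\theta$ in the cell, each word of $W_n(\theta)$ is a concatenation of $q$ words from $W_L$ and one from $W_l$. The number of these concatenations is at most

$$
K_t^{q+1}e^{\chi_tn}\le K_te^{(\chi_t+\kappa/4)n}.
$$

Summing over at most $2\lambda^{-L}$ cells gives

$$
\Big|\bigcup_{\theta\in\Theta_t}W_n(\theta)\Big|\le\frac2\lambda K_t^{c}\,e^{(\chi_t+\kappa/4)n}. \tag{10}
$$

Next, we count the ambiguous words. By (9) and (10),

$$
\int_{\Theta_t}b_n\,d\nu\le\frac{6JBC}{\lambda}K_t^c\,e^{(\chi_t-3\kappa/4)n}.
$$

Multiply by $e^{-\chi_{t+1}n}$ and sum over $n$. Since $\chi_{t+1}=\chi_t-\kappa/2$,

$$
\int_{\Theta_t}Z_t\,d\nu\le\frac{6JBC\,K_t^c}{\lambda(1-e^{-\kappa/4})}=\frac{\delta}{T+1}\cdot\frac{K_{t+1}}m.
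$$

By Markov's inequality, the set $D_t=\{\theta\in\Theta_t:\ Z_t(\theta)>K_{t+1}/m\}$ has measure at most $\delta/(T+1)$.

Now we improve the bound on all words. Let $t<T$ and $\theta\in\Theta_t\setminus D_t$. Then $\chi_{t+1}\ge0$ and $K_{t+1}\ge m$, so Lemma 1(d) gives

$$
p_n(\theta)\le1+(m-1)Z_t(\theta)e^{\chi_{t+1}n}\le K_{t+1}e^{\chi_{t+1}n}.
$$

Thus $\theta\in\Theta_{t+1}$.

Finally, let $\theta$ lie outside $D_0\cup\dots\cup D_T$, a set of measure at most $\delta$. By induction, $\theta\in\Theta_T\setminus D_T$. Since $\chi_T=0$ and $\chi_{T+1}=-\kappa/2$, for all $n$ we have

$$
p_n(\theta)\le K,\qquad b_n(\theta)\le\frac Km\,e^{-\kappa n/2}.
$$

At $n=n^*$ the second bound is below one, so $b_{n^*}(\theta)=0$. By Lemma 2, $\nu(E)\le\delta$, and $\delta$ is arbitrary. ∎

**Corollary 1.** Assume (H1). Suppose there are an integer $d\ge1$ and a constant $B_1$ such that every set $\{\theta:|g_j(\omega,\theta)|\le\varepsilon\}$ is covered by $d$ intervals of length $B_1\varepsilon^{1/d}$. Then $E$ has Hausdorff dimension zero.

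*Proof.* By Frostman's lemma [21, Theorem 8.8], a compact subset of $\mathbb R$ of positive dimension carries a probability measure with $\nu(I)\le B_0|I|^\zeta$ for all intervals $I$, for some $B_0$ and $\zeta\in(0,1]$. Such a measure on $E$ would satisfy (H2) with $\alpha=\zeta/d$. Theorem 1 would then give $\nu(E)=0$, a contradiction. ∎

### 3.2 Threshold-switched contractions

Let $f_1,\dots,f_m$ be strict contractions of a nonempty complete metric space. Let $\phi_1,\dots,\phi_J$ be real Lipschitz functions on it, and let $\Phi:\{-1,1\}^J\to\{1,\dots,m\}$. For thresholds $\mu\in\mathbb R^J$, consider

$$
x_{k+1}=f_{u_k}(x_k),\qquad u_k=\Phi\big((\operatorname{sign}(\phi_j(x_k)-\mu_j))_{j\le J}\big), \tag{11}
$$

where zero may be given either sign.

**Theorem 2.** There is a closed Lebesgue-null set $\mathcal E\subset\mathbb R^J$ such that, for $\mu\notin\mathcal E$, system (11) has finitely many periodic orbits and every orbit converges to one of them. If $v$ has no zero coordinate, then $\mathcal E$ meets every line with direction $v$ in a set of Hausdorff dimension zero.

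*Proof.* We may assume $m\ge2$. Let $\lambda\in(0,1)$ be a common contraction constant. The limit $x(\omega)=\lim_nf_{\omega_1}\circ\dots\circ f_{\omega_n}(x_0)$ exists and does not depend on $x_0$, and these limits form a compact set [22]. Let $R$ be its diameter. We have $x(u\omega)=f_u(x(\omega))$, so sequences sharing $n$ initial letters give points within distance $R\lambda^n$.

Define $X_\mu$ and $\mathcal E$ as in (7), using the tests $\phi_j(x(\omega))-\mu_j$. The set $\mathcal E$ is closed because $\Omega$ is compact. On a segment $\mu+\theta v$, $\theta\in[0,1]$, the tests satisfy (H1) and the hypothesis of Corollary 1 with $d=1$. A line is a countable union of such segments, which gives the dimension statement. Fubini's theorem shows that $\mathcal E$ is null.

Let $\mu\notin\mathcal E$, and take $\Delta$ from Lemma 2. By Lemma 2(a), the points $x(\pi)$, $\pi\in X_\mu$, form finitely many periodic orbits of (11). Given any orbit, choose $\omega^0$ arbitrarily and set $\omega^{k+1}=u_k\omega^k$. The distance between $x_k$ and $x(\omega^k)$ is $O(\lambda^k)$, so $(\omega^k)$ is eventually a $\Delta$-path. Lemma 2(b) gives $\pi^k\in X_\mu$ with $x(\pi^{k+1})=f_{u_k}(x(\pi^k))$ for all large $k$. Hence the distance between $x_k$ and $x(\pi^k)$ tends to zero. ∎

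Theorem 2 applies to the tests (5) whenever the backups for the individual decision rules are contractions in a common metric. For terminating models, this includes exact backups with a constant step size. It also includes nonlinear worst-case backups over kernels whose continuation probabilities are bounded away from one. For the iteration (4) we can also identify the cycles as policies.

### 3.3 Convergence property analysis

Take $\mathcal U$ to be the set of decision rules, so that $m=A^S$ and $\Omega$ is the set of policies. Use the $J=SA^2$ tests $g_j=G_j(x^\pi)$.

A sign vector specifies the feasible actions and the winner of each comparison in (5). At each state, let $\Phi$ choose the feasible action that wins all its reward comparisons with other feasible actions. If no action is feasible, let it choose the action that wins all its risk comparisons. If the required winner does not exist, let it choose action 1. Then:

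- Any $u$ selected from $x$ by (3) equals $\Phi(\sigma)$ for some $\sigma$ with all $\sigma_jG_j(x)\ge0$. To see this, give vanishing feasibility tests the sign $+1$ and resolve tied comparisons in favor of $u$.
- If no test vanishes at $x$, the selection is unique and equals $\Phi(\operatorname{sign}G(x))$.

**Lemma 3.** Let the model and the tolerance depend on a parameter $\theta\in\Theta$ so that (H1) holds. If $\theta\notin E$ and the model at $\theta$ satisfies Assumption 1, then the iteration at $\theta$ is periodically convergent, and $\Pi^*=X_\theta$.

*Proof.* The first property of $\Phi$ gives $\Pi^*\subset X_\theta$. No test vanishes on $X_\theta$, which is closed under taking tails, so the second property gives equality. Now (P1) and (P2) follow from Lemma 2(a).

Given a run, choose any policy $\omega^0$ and set $\omega^{k+1}=u_k\omega^k$. Subtract (2) from (4) and iterate. With the constants of Assumption 1,

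$$
e_k:=\|x^k-x^{\omega^k}\|\le C_0V\lambda^k+C_0\sum_{i<k}\lambda^{k-1-i}\|\xi^i\|. \tag{12}
$$

Each test differs by at most $2e_k$ between $x^k$ and $x^{\omega^k}$. Therefore $u_k$ is $2e_k$-allowed at $(\omega^k,\theta)$.

If $\xi^k\to0$, then $e_k\to0$, and $(\omega^k)$ is eventually a $\Delta$-path. Lemma 2(b) gives (6) from some time $k_1$ on. The policies $\omega^k$ and $\pi^k$ share their first $k-k_1$ rules, so

$$
\|x^k-x^{\pi^k}\|\le e_k+C_0V\lambda^{k-k_1}\to0.
$$

This proves (P3). ∎

**Theorem 3.** Fix any finite CMDP satisfying Assumption 1 and any threshold $\eta$.

(a) The iteration is periodically convergent for every $\tau\in[0,1]$ outside a closed set of Hausdorff dimension zero.

(b) Let $\tau$ be uniform on $[0,\tau_0]$, where $0<\tau_0\le1$, and let $\delta\in(0,1)$. Put

$$
T=\Big\lceil\frac{2S\ln A}{\ln(1/\lambda)}\Big\rceil,\qquad K=\left(\frac{12\,SA^{S+3}C_0V(T+1)}{\lambda(1-\lambda^{1/4})\,\tau_0\delta}\right)^{5^{T+1}},\qquad n^*=\Big\lceil\frac{2\ln K}{\ln(1/\lambda)}\Big\rceil. \tag{13}
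$$

With probability at least $1-\delta$, the iteration is periodically convergent with $|\Pi^*|\le K$ and $\Delta=\lambda^{n^*}\ge\lambda K^{-2}$.

*Proof.* Take $\theta=\tau$. If two policies share their first $n$ rules, their critics differ by at most $C_0V\lambda^n$. Each test is affine in $\tau$, with a slope of absolute value between $1$ and $A$. Thus (H1) holds with $C=AC_0V$, and each set $\{\tau:|g_j|\le\varepsilon\}$ lies in an interval of length $2\varepsilon$.

Corollary 1 and Lemma 3 give (a). For (b), condition (H2) holds with $\alpha=1$ and $B=2/\tau_0$. Substitution in (8) gives (13), and Theorem 1 with Lemmas 2 and 3 gives the claim. ∎

The bounds in (b) depend on the transition probabilities only through $C_0$ and $\lambda$, and no gap is assumed in advance. They are polynomial in $1/(\tau_0\delta)$, with a degree that is exponential in $S$.

Next we treat the unmodified rule. Here we vary the model by replacing $P$ with $\rho P$. This means that an episode which would continue is cut off safely with probability $1-\rho$.

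**Theorem 4.** Let $\tau=0$.

(a) Fix a finite CMDP. Suppose that, at each state, the rewards $r(s,a)$ are pairwise distinct, and the risks $h(s,a)$ are pairwise distinct and different from $\eta$. Then the iteration with kernel $\rho P$ is periodically convergent for all $\rho\in[0,1)$ outside a relatively closed set of Hausdorff dimension zero.

(b) For fixed $S$, $A$, $\gamma$ and $\eta$, the iteration is periodically convergent for Lebesgue-almost every model $(P,r,h)$.

*Proof.* Fix $\rho_0\in(0,1)$ and take $\theta=\rho\in[0,\rho_0]$. Assumption 1 holds with $C_0=1$ and $\lambda=\rho_0$. By (1), each test is a power series $\sum_na_n\rho^n$ with $|a_n|\le1$, where $a_n$ depends only on the first $n$ rules. Hence (H1) holds with $C=2/(1-\rho_0)^2$.

The constant terms are the finitely many numbers $\eta-h(s,a)$, $r(s,a)-r(s,a')$ and $h(s,a')-h(s,a)$, and none is zero. Lemma A1 in Appendix A therefore verifies the hypothesis of Corollary 1. Membership in $E$ does not depend on $\rho_0$, so letting $\rho_0\uparrow1$ along a sequence and applying Lemma 3 gives (a).

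For (b), it suffices to consider models with $h(s,a)+\sum_{s'}P(s'|s,a)<1$ for all $(s,a)$. On this set Assumption 1 holds, and the tests are jointly continuous in the policy and the model. The models that are exceptional in the sense of (7) thus form a relatively closed set. Almost every $(r,h)$ satisfies the hypothesis of (a). For such $(r,h)$, the exceptional kernels meet each ray from the origin in a null set. Polar coordinates and Fubini's theorem show that the exceptional models form a null set, and Lemma 3 applies to the others. ∎

### 3.4 Sampling with an allocated budget

Call sweep $k$ of Algorithm 1 *correct* if $x^{k+1}$ gives the same feasible actions and the same selected action as the exact backup $\mathcal T_{u_k}x^k$, at every state. This is the correct-selection event of [6], required at all states at once.

**Theorem 5.** Consider Algorithm 1 with any allocation rule.

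(a) Suppose the iteration is periodically convergent and $N_k/\ln k\to\infty$. Then, almost surely, the conclusion of (P3) holds and all but finitely many sweeps are correct.

(b) In the setting of Theorem 3(b), let $k_1=\lceil\ln(4C_0V)/\ln(1/\lambda)\rceil+2n^*+K$, and let $k_2\ge k_1$ be an integer. Suppose that

$$
N_k\ge\frac{8C_0^2V^2}{(1-\lambda)^2\Delta^2}\ln\frac{4SAk_2}{\delta}\quad\text{for all }k<k_2.
$$

With probability at least $1-2\delta$ over $\tau$ and the samples, there are $\pi^k\in\Pi^*$ satisfying (6) for $k_1\le k\le k_2$.

*Proof.* Given the past, the scores of one critic at one pair are independent, identically distributed and contained in $[0,V]$. Their mean is the corresponding entry of $\mathcal T_{u_k}x^k$. Let $\Sigma_n$ be the centered sum of the first $n$ scores.

By Hoeffding's lemma, $\exp(4\varepsilon\Sigma_n/V^2-2n\varepsilon^2/V^2)$ is a nonnegative supermartingale starting at one. If $\Sigma_n\ge n\varepsilon$ for some $n\ge N_k$, it reaches $\exp(2N_k\varepsilon^2/V^2)$. The maximal inequality therefore controls all sample sizes $n\ge N_k$ at once. A union bound over signs, critics and pairs gives, for every adaptive allocation,

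$$
\Pr(\|\xi^k\|>\varepsilon)\le4SA\exp(-2N_k\varepsilon^2/V^2). \tag{14}
$$

In (a), these probabilities are summable for every $\varepsilon>0$. So $\xi^k\to0$ almost surely, and (P3) applies. Both $x^{k+1}$ and $\mathcal T_{u_k}x^k=x^{k+1}-\xi^k$ approach $x^{\pi^{k+1}}$. By (P2), their tests eventually have the same nonzero signs.

In (b), with probability at least $1-\delta$ the tolerance satisfies $b_{n^*}=0$ and $p_{n^*}\le K$. By (14), with probability at least $1-\delta$ we have $\|\xi^k\|\le(1-\lambda)\Delta/(4C_0)$ for all $k<k_2$. Then (12) gives $2e_k\le\Delta$ for $k_1-n^*-K\le k\le k_2$. Lemma 2(b) completes the proof. ∎

The policies in (b) are exactly self-consistent for the true model, although they come from finitely many samples.

## 4 Illustrative examples

Three examples show the limits of these results. In the first two, runs are exact and each state has two actions. The *cautious* action 1 has $r=h=0$. The *bold* action 2 has $r=1$ and $h=1/2$. Both move to each of two designated successors $s'$ and $s''$, possibly equal, with probability $1/8$.

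Put $\eta'=\eta-\tau>0$ and $y_k(s)=Q_H^k(s,u_k(s))$. At sweep $k+1$, state $s$ is bold exactly when

$$
\tfrac12+\tfrac18\big(y_k(s')+y_k(s'')\big)\le\eta'. \tag{15}
$$

### 4.1 Cycles can be long

Let $\eta'\in[0.54,0.56]$. Then $y_k\le9/16$ for $k\ge1$. For $k\ge2$, cautious states have $y_k\le9/64$ and bold states have $y_k\ge1/2$. By (15), a state becomes bold exactly when both its successors were cautious. The iteration is thus a synchronous network of NOR gates.

Any initial bits can be imposed. Take $Q^0=r$ and $Q_H^0(s,1)=0$, and set $Q_H^0(s,2)$ to $1/2$ for a bold state and to $1$ for a cautious one. The NOR relation then holds from the start.

A single state that is its own successor alternates forever. Take $\eta=0.55$ and $\tau=0$. The alternating policy has risk at most $8/15<\eta$. Freezing the greedy rule at a bold sweep gives risk $2/3>\eta$, even though the critic reports that this rule is feasible.

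For a long cycle, store each of $n$ bits together with its complement. Addition of one modulo $2^n$ is then computed by a layered circuit of AND, OR and copy gates of size polynomial in $n$. Each such gate takes two layers of NOR gates. Feed the outputs back to the inputs and start from a valid encoding. If the NOR depth is $\ell$, the stored number increases by one every $\ell$ sweeps. A period $q$ must restore it after $q\ell$ sweeps, so $2^n$ divides $q$. Thus polynomially many states give a period of at least $2^n$ throughout a fixed interval of thresholds.

### 4.2 The exceptional set can be uncountable

With a single state, $y_{k+1}=y_k/4+\frac12\mathbf 1\{\frac12+y_k/4\le\eta'\}$. This is the Nagumo–Sato map [23], and the following computation is classical; see also [12]. For irrational $\beta\in(0,1)$, define the $1$-periodic function

$$
Y(z)=\frac12\sum_{j\ge1}4^{1-j}\big(\lfloor z-(j-1)\beta\rfloor-\lfloor z-j\beta\rfloor\big).
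$$

On $[0,1)$, summation by parts gives $Y(z)=-\frac38\sum_{j\ge1}4^{1-j}\lfloor z-j\beta\rfloor$. This is strictly decreasing because the multiples of $\beta$ are dense modulo one. Also, $Y(z+\beta)=Y(z)/4+\frac12\mathbf 1\{z\ge1-\beta\}$ for $z\in[0,1)$.

For $\eta'=\frac12+\frac14Y(1-\beta)$, the sequence $y_k=Y(k\beta)$ therefore obeys the recursion. The bold action has the irrational frequency $\beta$, so the rules are not eventually periodic. Finally,

$$
Y(1-\beta)=\frac38\sum_{j\ge1}4^{1-j}\lfloor(j+1)\beta\rfloor
$$

is strictly increasing in $\beta$. With $\eta=1$, this gives uncountably many exceptional tolerances in Theorem 3(a).

### 4.3 The general bound must be doubly exponential

We construct a system (11) that reads $2^n-1$ binary digits of its threshold using $2n$ tests. The schedule comes from fast video broadcasting [24].

A letter consists of a counter $t$ modulo $2^n$ and $n$ data bits, so $m=4^n$. The space is $\Omega$, with distance $2^{-q}$ when the longest common initial segment has length $q$. The contractions are $f_u(\omega)=u\omega$. Each of the $2n$ bits of the next letter equals $\mathbf 1\{\phi(\omega)\le\theta\}$ for its own function $\phi$, where $\theta\in(0,1)$. The counter bits use $\{0,1\}$-valued functions of the newest letter, chosen so that the counter increases by one.

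For $0\le l<n$, data bit $l$ serves the digit positions $i\in[2^l,2^{l+1})$. It carries digit $i$ when the counter is congruent to $i$ modulo $2^l$. If the newest counter is $t$, let $d_i(\omega)$ be data bit $l$ of the letter at position $1+((t-i)\bmod2^l)$. When digit $i$ is due, the function for data bit $l$ is

$$
\phi(\omega)=\sum_{i'<i}d_{i'}(\omega)2^{-i'}+2^{-i}.
$$

Each $d_i$ is read from a position at most $i$, so all the functions $\phi$ are $1$-Lipschitz.

By induction on $i$, along every orbit $d_i$ eventually equals the $i$th binary digit of $\theta$. The test for $i=2^n-1$ then has gap at most $2^{1-\sqrt m}$, for every $\theta$. For uniform $\theta$ and $\delta=1/2$, Theorem 1 guarantees a gap of at least $2^{-m^{O(1)}}$. The form of that bound is therefore necessary for general switched contractions. We have not shown that it is necessary for CMDPs.

## 5 Conclusion

For finite terminating CMDPs and synchronous sweeps, the best-feasible-action iteration converges to a cycle at all tolerances outside a set of dimension zero. With zero tolerance, it does so for almost every model. The cycle has nonzero gaps, is recovered from simulations with a superlogarithmic minimum budget, and is a self-consistent deterministic policy when executed backward. The underlying counting argument gives almost-everywhere periodicity for any finite family of contractions switched by Lipschitz threshold tests.

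The analysis does not cover vanishing step sizes, random update orders or neural critics. The explicit bounds are also too large to prescribe practical budgets. A natural next step is to find classes of cyber-physical systems in which the cycles are short and the gaps are large.

## Appendix A Small values of power series

The following estimate is standard in complex analysis. We include its proof.

**Lemma A1.** Let $a\in(0,1]$ and $\rho_0\in(0,1)$. There are an integer $d\ge1$ and a constant $B_1$, depending only on $a$ and $\rho_0$, with the following property. If $g(z)=\sum_na_nz^n$ has all $|a_n|\le1$ and $|a_0|\ge a$, then for every $\varepsilon>0$ the set $\{\rho\in[0,\rho_0]:|g(\rho)|\le\varepsilon\}$ is covered by $d$ intervals of length $B_1\varepsilon^{1/d}$.

*Proof.* Choose $\rho_0<R_1<R_2<1$ and put $M_0=1/(1-R_2)$, so that $|g|\le M_0$ on $|z|\le R_2$. By Jensen's formula, the zeros $z_i$ of $g$ in $|z|<R_1$, counted with multiplicity, number at most

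$$
d=\lceil\ln(M_0/a)/\ln(R_2/R_1)\rceil.
$$

Write

$$
g(z)=f(z)\prod_i\frac{R_1(z-z_i)}{R_1^2-\bar z_iz}.
$$

On $|z|<R_1$, the function $f$ is holomorphic and has no zeros. It satisfies $|f|\le M_0$ by the maximum principle, and $|f(0)|\ge a$. Harnack's inequality for the nonnegative harmonic function $\ln(M_0/|f|)$ gives, on $|z|\le\rho_0$,

$$
|f(z)|\ge c_0:=M_0(a/M_0)^{(R_1+\rho_0)/(R_1-\rho_0)}.
$$

Hence $|g(\rho)|\ge c_0\prod_i(|\rho-z_i|/2)$. If $|g(\rho)|\le\varepsilon<c_0$, then $|\rho-z_i|\le2(\varepsilon/c_0)^{1/d}$ for some $i$. The claim follows with $B_1=4c_0^{-1/d}$. For $\varepsilon\ge c_0$, one interval of the stated length covers $[0,1]$. ∎
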